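# Prices from Collisions: Communication-Free Learning of Near-Optimal Assignments in Low-Rank Multi-Robot Task Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zero-knowledge multi-robot task allocation, $m$ robots face $n\ge m$ tasks with an unknown reward matrix of rank at most $d$. They send no messages, and each senses noisy outcomes from a fixed random fraction $\rho$ of the team. Whether such a team can approach the centralized optimum when each task serves only one robot per round has been open. We give a policy, **SwarmBid**, whose expected reward is within $\varepsilon$ per robot of the Hungarian optimum after
$$\tilde O\Big(\frac{d^2\,n}{(1+\rho m)\,\varepsilon^2}\Big)$$
rounds. The guarantee covers every matrix with entries in $[-1,1]$, with no incoherence, anchor or gap condition. It assumes synchronous rounds, access to all tasks, known problem parameters, and that a blocked engagement is never mistaken for a completed one. For constant $\rho$, $n=O(m)$ and $d/\varepsilon\le\exp(\frac12\sqrt{\log n})$, the bound is $\tilde O(d^2/\varepsilon^2)$ and is attained in polynomial time. In that range we prove it optimal up to logarithms, even against an adaptive central controller that gets one noisy reading of every completed engagement. There, silence costs only logarithmic factors, and the cost of the rank is **quadratic**. For known rewards of unrestricted rank, $n=O(m)$ and small constant $\varepsilon$, we show that de-confliction alone takes $\tilde\Theta(m/(1+\rho m))$ rounds.

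## 1. Introduction

Picture a team of robots that must repeatedly divide a large set of tasks among themselves. A task can be served by one robot at a time, nobody knows in advance who is good at what, and the radios are off. Each robot can only watch a few teammates and see roughly how they fare.

Apartsin, Meshulam and Aperstein [1] named this regime Zero-Knowledge MRTA (ZK-MRTA). They showed that low-rank structure lets a robot predict its reward on tasks it has never tried. In their simulations with unit-capacity tasks, however, their method earned 42% of the centralized ceiling. They identified communication-free de-confliction as the main open problem.

**The gap.** The mission is much shorter than the number of tasks, so a robot cannot inspect each task to learn its value or whether it is taken. Its rivals may be permanently invisible to it. Its estimates are private, and competition rewards whoever overestimates most. A solution must handle all three difficulties in far fewer than $n$ rounds.

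**Relation to auctions.** Given public prices, an auction finds a good assignment quickly [2,3]. We show that a silent team can measure those prices. A teammate that wanders at random completes a task less often when the task is claimed, whether or not the claimant is visible. Every robot can therefore reconstruct the same price vector from its own partial view.

**Contributions.**

1. We prove that a silent team can **de-conflict** to within $\varepsilon$ per robot in $\tilde O(n/(v\varepsilon^2))$ rounds, where each robot knows its own bounded rewards and sees at least $v$ robots. The visibility graph is otherwise arbitrary (Theorem 1).
2. We prove an **end-to-end guarantee** of $\tilde O(d^2n/(v\varepsilon^2))$ rounds for every bounded rank-$d$ matrix under an exchangeable mask (Theorem 2). A polynomial-time version costs a further factor $\tilde O(n/v)$.
3. We prove **lower bounds for adaptive central controllers**: $\Omega(n/(m\varepsilon^2))$ rounds at rank one, and $d^{2-o(1)}/(\varepsilon^2\log^2n)$ rounds when $d/\varepsilon=n^{o(1)}$ (Theorem 3). These give the tight rate in the abstract (Corollary 1).
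4. For unrestricted rank and $n=O(m)$, we show that the **dependence on visibility** in Theorem 1 is optimal up to logarithms, even among policies that signal through their actions (Theorem 4).

## 2. Related work

**Multi-robot task allocation.** The recovery theory of [1] ignores contention and assumes an anchor block. Its $\Theta(d)$ bound for one row takes the task factors as known and the readings as exact. Consensus-based auctions [4] exchange messages. The communication-free auction of Ito and Kamimura [5] computes bids from distances, so no reward matrix is learned.

**Auctions and multi-player bandits.** Our auction is a weighted form of the randomized blackboard auction of Dobzinski, Nisan and Oren [3]. Multi-player bandit methods reach good assignments through trial-and-error dynamics [6], auctions run by carrier sensing [7], or messages encoded in collisions [8]. They estimate each robot-task pair separately and so need at least $n$ rounds. Inferring a head count from collision frequencies is an idea from Musical Chairs [9].

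**Low-rank estimation.** The closest statistical work is by Tang, Chen and Xu [10], who study centralized matrix completion from observed matchings. In our notation, their entrywise error after $T$ rounds is $\tilde O(d^2/\sqrt T)$, and their lower bound concerns Frobenius error. Sentenac et al. [11] treat centralized rank-one matching. Entrywise medians are used for completion in [12]. We know of no earlier lower bound for learning an assignment that is quadratic in the rank.

***Table 1.*** *Guarantees under unit capacity.*

| Approach | Coordination | Rewards | Guarantee |
|---|---|---|---|
| SwarmCF [1] | passive sensing | unknown, low rank | empirical only |
| Blackboard auction [3] | public bids | known, binary | $O(\varepsilon^{-2}\log n)$ rounds |
| Multi-player bandits [6–8] | collisions or carrier sensing | unknown | at least $n$ rounds |
| Completion from matchings [10] | central | unknown, low rank | entrywise error $\tilde O(d^2/\sqrt T)$ |
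| **SwarmBid** | passive sensing | unknown, low rank | $\tilde O(d^2n/(v\varepsilon^2))$ rounds |

## 3. Problem setting: ZK-MRTA under contention

**Reward.** Let $3\le m\le n$. The matrix $R\in[-1,1]^{m\times n}$ is fixed and has rank at most $d$, where $d\le n$.

**Interaction.** As in the contention study of [1], each robot selects one of all $n$ tasks in every round. Robots are served in a fresh uniformly random order. The first robot $k$ to reach task $j$ *completes* it and earns $R_{kj}$. The others are *blocked* and earn $0$.

**The observation channel.** Robot $i$ sees a fixed set $N_i\ni i$ of robots. When $k\in N_i$ completes $j$, robot $i$ receives the *reading* $(k,j,R_{kj}+\xi)$, where $\xi$ is standard Gaussian. Blocked engagements produce no reading.

The noise is independent across engagements. Across observers of the same engagement it may be independent, as in [1], or arbitrarily correlated. A robot with a known smaller noise level can add noise to fit the model.

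Fix $\varepsilon\in(0,1/2]$ and put $\delta=\varepsilon/100$ and $\ell=\log(n/\varepsilon)$.

- The mask has **visibility $v$**, an integer, if $\min_i|N_i|\ge v$ with probability at least $1-\delta$.
- It is **exchangeable** if each set $N_i\setminus\{i\}$ is uniformly distributed given its size.

The Bernoulli$(\rho)$ mask of [1] is exchangeable. By Chernoff's bound it has visibility $\lceil\rho m/2\rceil$ when $\rho m\ge8\log(m/\delta)$, and it always has visibility $1$. Hence we may take $v=\Omega((1+\rho m)/\ell)$. Any fixed line-of-sight graph also gives an exchangeable mask if robots are placed on its nodes at random.

**Objective.** The Hungarian ceiling is $\mathrm{OPT}(R)=\max_\sigma\sum_iR_{i\sigma(i)}$, over injections $\sigma:[m]\to[n]$. A round is **$\varepsilon$-optimal** if the expected team reward in that round is at least $\mathrm{OPT}(R)-\varepsilon m$. We measure estimation error in the **matching norm**
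$$\|E\|_{\mathsf M}=\max_\sigma\sum_i|E_{i\sigma(i)}|.$$
The letters $c,C$ denote absolute positive constants. The notation $\tilde O,\tilde\Theta$ hides powers of $\ell$.

## 4. Method: SwarmBid

Each robot first estimates its own row (Algorithm 1). The team then runs an auction (Algorithm 3), reading prices from a census (Algorithm 2).

**Learning.** Let $B$ be the least odd integer above $8\log(mn/\delta)$, and let $g=\lceil v/B\rceil$. We use a batch length $\tau=O(d^2\ell n/(g\varepsilon^2))$ and a tolerance $\Gamma=O(dg\ell)$, both fixed in Appendix A.

Given one batch of readings from a group $G$ of $g$ robots, define for $I\subseteq[n]$
$$\mathrm{Loss}_I(X)=\sum_{\text{readings }(k,j,y):\,j\in I}(y-X_{kj})^2 .$$
Let $\mathcal C$ be the set of matrices in $[-1,1]^{G\times[n]}$ of rank at most $d$. Call $X\in\mathcal C$ **admissible** if
$$\mathrm{Loss}_I(X)\le\mathrm{Loss}_I(X')+\Gamma\quad\text{for all }X'\in\mathcal C\text{ and all }I\text{ with }|I|=g .$$
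Requiring a good fit on every small block protects the few tasks that matter to the optimal assignment.

**Algorithm 1: Learn (robot $i$).**

1. Draw $B$ independent uniform $(g-1)$-subsets of $[m-1]$. Map their union into $N_i\setminus\{i\}$ by a uniformly random injection. Add $i$ to each image to obtain groups $G_1,\dots,G_B$.
2. For $b=1,\dots,B$, select uniformly random tasks for $\tau$ rounds. Order $G_b$ at random. From its readings in this batch, choose an admissible $X^{(b)}$ by a fixed measurable rule, or take $0$ if none exists.
3. Set $V_{ij}=\operatorname{median}_b X^{(b)}_{ij}$ for every $j$.

The union in step 1 has at most $B(g-1)\le v-1$ elements. If $|N_i|<v$, the robot plays the same way and sets its row to zero.

**The census.** Suppose every robot has a *home* task, and let $c_j$ be the number of robots with home $j$. Put $L=\lceil Cn\ell/v\rceil$. For $0\le q\le m-1$, let
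$$w_q=\mathbb E\frac1{1+Z_q},\qquad Z_q=\mathrm{Bin}\big(q,\tfrac12+\tfrac1{2n}\big)+\mathrm{Bin}\big(m-1-q,\tfrac1{2n}\big),$$
where the two binomials are independent.

**Algorithm 2: Census (robot $i$).**

1. For $L$ rounds, select home.
2. For $L$ more rounds, independently select home with probability $1/2$ and a uniformly random task otherwise.
3. Classify each task $j$ by the first rule that applies.
   - If one visible robot completed $j$ in every round of step 1, report $1$.
   - If some visible robot completed $j$ in step 1, report "at least 2".
   - Let $f$ be the number of visible completions of $j$ in step 2, multiplied by $2n/(L|N_i|)$. Report $0$ if $f>w_0-\frac1{32}$. Otherwise report $1$ if $f>w_1-\frac1{32}$. Otherwise report "at least 2".

**The auction.** Let $\eta=1/\lceil5/\varepsilon\rceil$ and $K=\lceil(2/\eta+1)(3+\log_2n)/\eta\rceil$. Round $V$ down to multiples of $\eta$ to obtain $\bar V$. Each robot keeps its own copy of the prices $\pi_j$, initially zero. All robots start *free*.

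**Algorithm 3: Auction (robot $i$).** Repeat the following phase $K$ times.

1. If free, choose a home uniformly from $D_i=\arg\max_j(\bar V_{ij}-\pi_j)$. An *owner* uses its task as home.
2. Run the census and compute $J=\{j:c_j>\mathbf 1[\pi_j>0]\}$.
3. Play one contest round.
   - A robot that began the phase free selects its home, and becomes its owner if it completes it.
   - An owner of a task outside $J$ selects that task.
   - An owner of a task in $J$ becomes free and selects a random task outside $J$.
4. Raise $\pi_j$ by $\eta$ for each $j\in J$.

Afterwards, owners always select their tasks, and free robots select random tasks of price zero. If a census error leaves a step undefined, the robot acts arbitrarily.

**What SwarmBid assumes.** Robots share a round counter and task names. They know $m,n,d,v,\varepsilon$ and their own visible sets. They need no global identifiers or shared randomness, and they never idle. Every action is either the robot's current claim or a uniform random draw.

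**Computational cost.** The census and auction are polynomial-time. We do not know how to find an admissible matrix efficiently. The *spectral variant* replaces that step by a truncated singular value decomposition and uses longer batches (Appendix A, Lemma 1, Step 5).

## 5. Theory: the time needed to learn an assignment

We state the results here and prove them in Appendix A.

**Proposition 1 (census).** Fix any homes and any mask with $|N_i|\ge v$. Robot $i$ reports $\min(c_j,2)$ correctly for a given task $j$, except with probability $Ce^{-cLv/n}$.

Each robot thus obtains the part of the global state that an auction needs, even when the visibility graph is disconnected.

**Theorem 1 (de-confliction).** Let $V\in[-1,1]^{m\times n}$ have any rank, and suppose each robot knows its own row. Fix any mask with $\min_i|N_i|\ge v$. Algorithm 3 ends within $Cn\ell^2/(v\varepsilon^2)$ rounds, and every later round is $\varepsilon$-optimal for $V$.

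Entrywise recovery of $R$ is impossible in a short mission, since a single unobserved entry may be exceptional. An assignment uses each row and column at most once, so a weaker guarantee suffices.

**Lemma 1 (learning in the matching norm).** Let the mask be exchangeable with visibility $v$. With probability at least $1-2\delta$, we have $\min_i|N_i|\ge v$ and the rows produced by Algorithm 1 satisfy $\|V-R\|_{\mathsf M}\le20\delta m$. The same holds for the spectral variant.

The bound is uniform over assignments, so it covers the assignment that the auction selects from these same estimates.

**Theorem 2 (a silent swarm approaches the ceiling).** Let $R\in[-1,1]^{m\times n}$ have rank at most $d$, and let the mask be exchangeable with visibility $v$. Run Algorithm 1 and then Algorithm 3 with accuracy $\varepsilon/2$. Every round after
$$T_0=C\,\frac{d^2\,n\,\ell^3}{v\,\varepsilon^2}$$
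is $\varepsilon$-optimal. The spectral variant runs in polynomial time and has the same guarantee with $T_0=Cd^2n^2\ell^5/(v^2\varepsilon^2)$.

Over a mission of $T$ rounds, the expected loss per robot per round is at most $\varepsilon+2T_0/T$. Under the Bernoulli mask, tuning $\varepsilon$ makes this
$$\tilde O\Big(\big(d^2n/((1+\rho m)T)\big)^{1/3}\Big).$$
Once $\rho m$ exceeds $d^2$ by a sufficiently large polylogarithmic factor, the loss therefore vanishes on missions with $T\ll n$.

We next compare with a **central controller**. It adaptively chooses all actions, sees who was blocked, and receives one reading of every completed engagement. When all observers share the same noise, every swarm policy is such a controller, whether or not it communicates.

**Theorem 3 (limits of central control).** Let $\varepsilon\le1/13$. Suppose a central controller makes round $T$ $\varepsilon$-optimal for every $R\in[-1,1]^{m\times n}$ of rank at most $d$.

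**(a)** For every $d\ge1$, we have $T\ge c\,n/(m\varepsilon^2)$.

**(b)** If $r\ge2$ is an integer, $d\ge C\log n$ and $n\ge(d/\varepsilon)^{2r}$, then
$$T\ge c\,\frac{d^{2-2/r}}{\varepsilon^2\log^2n}.$$

In part (b), each robot has a favorite task whose advantage is spread over $d$ traits, each worth about $\varepsilon/d$. Unit capacity gives each task at most one reading per round. Until $T$ is nearly $(d/\varepsilon)^2$, no trait can be traced from the robot to its favorite, however the readings are chosen.

**Corollary 1 (silence costs only logarithms).** Take the Bernoulli mask with constant $\rho>0$, and let $\varepsilon\le1/13$. The minimax number of rounds to reach $\varepsilon$-optimality, for SwarmBid and for the best central controller alike, is:

- $\tilde\Theta(n/(m\varepsilon^2))$, for constant $d$ and all $n\ge m$;
- $\tilde\Theta(d^2/\varepsilon^2)$, for $n=O(m)$ and $d/\varepsilon\le\exp(\frac12\sqrt{\log n})$. Here the spectral variant attains the rate.

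**Theorem 4 (visibility is necessary for de-confliction).** Let the mask be independent of the rewards, with $\mathbb E|N_i|\le\bar v$ for all $i$. For every $T$ there is a distribution on binary matrices, of unrestricted rank, with $\mathbb E\,\mathrm{OPT}\ge m/5$, on which every message-free policy has expected team reward at most
$$C\sqrt{mT\bar v\log n}$$
in round $T$. This holds even if robots know their own rows, have identifiers and shared randomness, and see the actions, blocking and exact outcomes of visible teammates.

For $n=O(m)$ and a constant $\varepsilon\le1/10$, Theorems 1 and 4 give a de-confliction time of $\tilde\Theta(m/(1+\rho m))$ under the Bernoulli mask.

## 6. Discussion, limitations, and future work

**What the results say.** At the level of worst-case rates, contention adds no cost beyond that of learning: the auction bound is smaller than the learning bound by a factor $d^2\ell$. At constant $\rho$, in the ranges of Corollary 1, a coordinator would save only logarithmic factors.

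**Limitations.** The results concern the all-tasks menu and do not cover the private random menus also studied in [1]. They need synchronous rounds and observers who can tell completion from blocking. The constants are large, and we report no experiments.

Theorem 3 allows one reading per engagement. It does not bound a communicating team that averages many independent readings of the same engagement. Theorem 4 uses high-rank matrices, so it does not show that the factor $1/\rho$ is necessary at small rank.

**Future work.** Three rates remain open: the optimal dependence on $\rho$ at small rank, the joint dependence on $d$ and $n/m$ when $n\gg m$, and the optimal cumulative regret. An efficient estimator with the rate of Algorithm 1 would also be valuable.

## 7. Conclusion

Passive sensing of random teammates is enough to sustain a common price system. Combined with estimation in the matching norm, it lets a silent team approach the Hungarian ceiling for every bounded low-rank reward matrix. With enough visibility, this happens while each robot has tried only a vanishing fraction of the tasks.

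## Appendix A. Proofs of the main results

### Proposition 1 (census)

In step 2, a robot whose home is not $j$ selects $j$ with probability $1/(2n)$. It then completes $j$ with probability $w_{c_j}$. The sequence $w_q$ is decreasing.

For $q\in\{0,1\}$, the variables $Z_q$ and $Z_{q+1}$ differ in one Bernoulli summand, whose parameter changes by $1/2$. Their common part $Z'$ has mean $q/2+(m-2)/(2n)\le1$. Jensen's inequality gives
$$w_q-w_{q+1}=\tfrac12\,\mathbb E\frac1{(1+Z')(2+Z')}\ge\frac1{12}.$$

Let $u$ be the number of visible robots with home $j$. There are four cases.

- If $c_j=0$, step 1 shows nothing at $j$, and $\mathbb Ef=w_0$.
- If $c_j=u=1$, the first rule gives the correct answer.
- If $c_j=1$ and $u=0$, step 1 shows nothing at $j$, and $\mathbb Ef=w_1$.
- If $c_j\ge2$, the first rule applies with probability at most $u\,c_j^{-L}\le2^{1-L}$. The second rule is correct whenever it applies.

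In the last case it remains to consider the third rule. If $u/c_j\ge|N_i|/(96n)$, that rule is reached with probability at most $e^{-Lv/(96n)}$. Otherwise, by symmetry among robots with home $j$, a visible one completes $j$ in a round of step 2 with probability at most $u/c_j$. Hence
$$\mathbb Ef\le\tfrac1{48}+w_2\le w_1-\tfrac1{16}.$$

Whenever we rely on $f$, the underlying count is binomial with mean at most $L|N_i|/(2n)$. By Chernoff's bound, $|f-\mathbb Ef|<1/32$ except with probability $2e^{-cLv/n}$. On that event the third rule is correct. ∎

*Remark:* the estimate uses completion frequencies, in the spirit of [9], and ignores the reward values entirely.

### Theorem 1 (de-confliction)

The running time is $K(2L+1)$. By Proposition 1 and a union bound, all censuses are correct with probability at least $1-\varepsilon/10$. Couple the algorithm with an ideal version whose censuses are always correct. It suffices to show that the ideal version loses at most $4\eta m$, because $4\eta m+2m\varepsilon/10\le\varepsilon m$.

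**Invariants.** By induction, the prices are common, and a task has positive price exactly when it has an owner. The set $J$ consists of the homes of free robots. If an owner is displaced, then $|J|\le m-1<n$, so the owner has a task outside $J$ to select. Each task in $J$ gets exactly one new owner. Owned tasks stay owned, so the number of free robots never increases.

An owner chose a best task, whose price then rose by $\eta$. Other prices can only have risen since. So an owner $i$ of task $\mu(i)$ satisfies
$$\bar V_{i\mu(i)}-\pi_{\mu(i)}\ge\max_j(\bar V_{ij}-\pi_j)-\eta.\tag{1}$$

**Counting bids.** While robot $i$ is free, some task has price zero. Its *level* $\max_j(\bar V_{ij}-\pi_j)$ therefore lies in $[-1,1]$, and it bids only on tasks of price at most $2$. At most $m$ tasks are ever owned, so the total number of won bids is at most $m(2/\eta+1)$.

Call a phase *crowded* for a free robot $i$ if the other free robots choose at least half of $D_i$. Levels never increase, and at a fixed level $D_i$ only shrinks. A crowded phase either lowers the level or halves $D_i$. Each robot thus has at most $(2/\eta+1)(1+\log_2n)$ crowded phases.

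In an uncrowded phase, conditionally on the others' choices, $i$ is the sole bidder on its home with probability at least $1/2$, and then it wins. The expected number of uncrowded bids is therefore at most $2m(2/\eta+1)$.

The expected total number of bids is at most $m(2/\eta+1)(3+\log_2n)\le K\eta m$. By monotonicity, the final number $F$ of free robots satisfies $\mathbb EF\le\eta m$.

**Value.** Let $\sigma$ be optimal for $V$. Sum (1) over the owners, taking $j=\sigma(i)$. The owners' prices add up to $\sum_j\pi_j$, which is at least the sum of their $\pi_{\sigma(i)}$. Allowing for rounding,
$$\sum_{i\text{ owner}}V_{i\mu(i)}\ge\sum_{i\text{ owner}}V_{i\sigma(i)}-2\eta m\ge\mathrm{OPT}(V)-F-2\eta m .$$
Free robots never block an owner, and each earns at least $-1$. The expected loss is at most $2\eta m+2\,\mathbb EF\le4\eta m$. ∎

*Remark:* the auction and the halving argument follow [3]. The new ingredient is running them without a blackboard.

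### Lemma 1 (learning in the matching norm)

**Step 1: one round of uniform play.** Let $F\in[0,1]^{m\times n}$, and let $S$ be the sum of $F$ over the pairs completed in one round. We claim that
$$\mathbb Ee^{-S}\le\exp\Big(-\frac1{32n}\sum_{k,j}F_{kj}\Big).\tag{2}$$

The Carlen–Lieb–Loss inequality [13] states that, for a uniform permutation $\varphi$ of $[N]$ and nonnegative functions $\psi_k$,
$$\mathbb E\prod_k\psi_k(\varphi(k))\le\prod_k\Big(\frac1N\sum_j\psi_k(j)^2\Big)^{1/2}.$$
Since $e^{-2x}\le1-0.8x$ on $[0,1]$, every $A\in[0,1]^{N\times N}$ satisfies
$$\mathbb E\exp\Big(-\sum_kA_{k\varphi(k)}\Big)\le\exp\Big(-\frac{0.4}N\sum_{k,j}A_{kj}\Big).\tag{3}$$

By symmetry, given their number $\kappa$, the completed pairs form a uniform partial matching. Let $W$ be its set of robots, and put $f_k=n^{-1}\sum_jF_{kj}$. Applying (3) with $N=n$ gives
$$\mathbb E[e^{-S}\mid W]\le\exp\Big(-0.4\sum_{k\in W}f_k\Big).$$
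Apply (3) again with $N=m$ and $A_{kp}=0.4f_k\mathbf 1[p\le\kappa]$. This gives $\mathbb E[e^{-S}\mid\kappa]\le e^{-\theta\kappa}$, where $\theta=0.16\sum_kf_k/m\le0.16$.

Each of the first $\lceil m/2\rceil$ robots served finds at least half of the tasks untaken. So $\kappa$ dominates $\mathrm{Bin}(\lceil m/2\rceil,1/2)$, and
$$\mathbb Ee^{-\theta\kappa}\le\exp\big(-\tfrac m4(1-e^{-\theta})\big)\le e^{-0.2\theta m}.$$
Since $0.2\cdot0.16>1/32$, this proves (2).

**Step 2: all blocks at once.** Fix a group $G$ and a batch. For $|I|=g$, let $\mathcal M_I$ be the set of matrices in $[-2,2]^{G\times I}$ of rank at most $2d$. For $E\in\mathcal M_I$, let $\|E\|_\Omega^2=\sum E_{kj}^2$ and $\langle\xi,E\rangle=\sum\xi E_{kj}$. Both sums run over the batch's readings in $G\times I$.

For fixed $E$ and $u>0$, each of the following fails with probability at most $e^{-u/4}$:
$$2\langle\xi,E\rangle\le\tfrac12\|E\|_\Omega^2+u,\qquad\|E\|_\Omega^2\ge\frac{\tau}{32n}\|E\|_F^2-u.\tag{4}$$
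For the first, condition on the completed pairs and note that $\exp(\frac12\langle\xi,E\rangle-\frac18\|E\|_\Omega^2)$ has mean one. For the second, apply (2) to $F_{kj}=E_{kj}^2/4$ in each of the $\tau$ independent rounds.

Every $E\in\mathcal M_I$ is a product of two $g\times2d$ factors with entries bounded by $1$ and $2\sqrt g$. Rounding the factors shows that $\mathcal M_I$ contains an entrywise $\zeta$-net of size at most $(Cdg/\zeta)^{4dg}$. Take
$$\zeta=\frac\delta{10g\tau},\qquad\Gamma=C_0\,dg\log(n\tau/\delta),$$
with $C_0$ a large constant. By a union bound, with probability at least $1-\delta$, (4) holds with $u=\Gamma/2$ for all net points and all of the at most $n^g$ sets $I$.

There are at most $g\tau$ readings, so $\sum|\xi|\le g\tau/\delta$ with probability at least $1-\delta$. On that event, passing to a nearest net point changes each inequality by at most $1$. Thus, with probability at least $1-2\delta$, (4) holds with $u=\Gamma$ for every $I$ and every $E\in\mathcal M_I$.

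Assume this event, and let $R_G$ denote the rows of $R$ in $G$. For $X\in\mathcal C$ and $E=(X-R_G)_{G\times I}$,
$$\mathrm{Loss}_I(X)-\mathrm{Loss}_I(R_G)=\|E\|_\Omega^2-2\langle\xi,E\rangle\ge\tfrac12\|E\|_\Omega^2-\Gamma .$$
Hence $R_G$ is admissible. Moreover, every admissible $X$ has $\|E\|_\Omega^2\le4\Gamma$, and therefore $\|E\|_F^2\le160\Gamma n/\tau$.

For an injection $\sigma$, take $I=\sigma(G)$. A signed permutation matrix has operator norm one, so
$$\sum_{k\in G}|E_{k\sigma(k)}|\le\|E\|_*\le\sqrt{2d}\,\|E\|_F\le\sqrt{320\,d\,\Gamma n/\tau},$$
where $\|\cdot\|_*$ is the nuclear norm. Let $\tau$ be the least integer for which the right side is at most $\delta g$. Then $\tau=O(d^2\ell n/(g\varepsilon^2))$. Including the failure event, the group's estimate $X^G$ satisfies
$$\mathbb E\,\frac1g\sum_{k\in G}|X^G_{k\sigma(k)}-R_{k\sigma(k)}|\le5\delta\quad\text{for every fixed }\sigma.\tag{5}$$

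**Step 3: from groups to individuals.** All members of $G$ have identically distributed readings of $G$, and the rows are ordered at random. So the law of $X^G$ does not depend on which member computes it.

Define the deterministic numbers $e_{ij}=\mathbb E|X^G_{ij}-R_{ij}|$, where $G$ is uniform among the $g$-sets containing $i$. Choosing $i$ uniformly and then $G$ is the same as choosing $G$ uniformly and then a uniform member $i$. Hence (5) gives $\sum_ie_{i\sigma(i)}\le5\delta m$ for every $\sigma$. That is, $\|e\|_{\mathsf M}\le5\delta m$.

**Step 4: medians.** Condition on $|N_i|\ge v$. By exchangeability, the injection in Algorithm 1 is a uniform injection into $[m]\setminus\{i\}$. The groups $G_1,\dots,G_B$ are therefore independent and uniform among $g$-sets containing $i$. The batches are disjoint and play does not depend on the mask, so the $B$ estimates are independent.

By Markov's inequality, each estimate of $R_{ij}$ errs by more than $4e_{ij}$ with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $e^{-B/8}\le\delta/(mn)$. With probability at least $1-2\delta$, the mask therefore has the required visibility and $|V_{ij}-R_{ij}|\le4e_{ij}$ for all $i,j$. This gives $\|V-R\|_{\mathsf M}\le20\delta m$.

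**Step 5: the spectral variant.** Let $A_t$ be the $G\times[n]$ matrix of readings in round $t$, with zeros elsewhere. Under uniform play, a robot completes its task with probability $w=\frac nm(1-(1-1/n)^m)\ge1/2$. The matrix $Y=\frac n{\tau w}\sum_tA_t$ has mean $R_G$. Let $X$ be a best rank-$d$ approximation of $Y$. The estimate is $X$ with its entries clipped to $[-1,1]$.

Each row and column of $A_t$ has at most one nonzero entry, so $\mathbb E\|A_t\|^2\le C\log n$. Symmetrization and the noncommutative Khintchine inequality give
$$\mathbb E\|Y-R_G\|\le\frac{Cn}\tau\sqrt{\log n}\,\Big(\sum_t\mathbb E\|A_t\|^2\Big)^{1/2}\le\frac{Cn\log n}{\sqrt\tau}.$$
Also $\|X-R_G\|_*\le2d\|X-R_G\|\le4d\|Y-R_G\|$, and clipping cannot increase an entrywise error. Hence (5) holds with $\tau=\lceil C(dn\ell/(g\varepsilon))^2\rceil$. Steps 3 and 4 apply unchanged. ∎

*Remark:* medians are a standard amplifier [12]. Here they bound the errors of $m$ different private models by one deterministic matrix of small matching norm.

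### Theorem 2 and Corollary 1

Condition on the mask and on $V$, and suppose the event of Lemma 1 holds. The completed pairs in any round form a partial matching, which extends to an injection. Replacing $V$ by $R$ therefore changes both the team reward and the optimum by at most $\|V-R\|_{\mathsf M}$.

By Theorem 1, the conditional expected loss is at most $\varepsilon m/2+40\delta m$. The complementary event adds at most $4\delta m$, so the total is below $\varepsilon m$. Learning takes $B\tau$ rounds, and $g\ge v/B$. This gives both values of $T_0$.

For the corollary, the upper bounds follow from Theorem 2, and a controller can simulate the swarm. Theorem 3(a) gives the first lower bound, and also the second when $d<C\log n$. For larger $d$, apply Theorem 3(b) with $r=\lceil\log d\rceil$. Then $d^{2/r}\le e^2$ and $2r\log(d/\varepsilon)\le4\log^2(d/\varepsilon)\le\log n$. ∎

### Theorem 3(a) (rank one)

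Put $\gamma=13\varepsilon$, $h=\lfloor m/2\rfloor$ and $p=h/(2n)$. Give $h$ robots the sign $b_i=1$, another $h$ the sign $-1$, and any remaining robot the sign $0$. Let $R_{ij}=\gamma b_iu_j$. The $u_j$ are independent, equal to $1$ and to $-1$ with probability $p$ each, and otherwise $0$.

**The optimum.** Let $S_\pm$ count the tasks with $u_j=\pm1$. Assign the $h$ largest $u_j$ to the positive robots and the $h$ smallest to the negative robots. This gives
$$\mathrm{OPT}\ge\gamma\sum_\pm\big(S_\pm-2(S_\pm-h)_+\big).$$
For integers $S\ge0$ we have $2(S-h)_+\le S(S-1)/h$. Since $\mathbb ES_\pm=h/2$ and $\mathbb ES_\pm(S_\pm-1)\le h^2/4$, it follows that $\mathbb E\,\mathrm{OPT}\ge\gamma h/2$.

**The controller.** Fix $j$, and let $P_+,P_-,P_0$ be the laws of the history given $u_j$. Let $n_j$ count the readings of $j$ before round $T$. The chain rule and convexity give $\mathrm{KL}(P_0\|P_\pm)\le\gamma^2\mathbb E_0n_j/2$. Also $\mathbb E_0n_j\le2\mathbb En_j$, because $\Pr(u_j=0)\ge1/2$.

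By Pinsker's inequality, the expected reward from task $j$ in round $T$ is at most
$$2p\gamma\,\mathrm{TV}(P_+,P_-)\le2p\gamma^2\sqrt{2\mathbb En_j}.$$
As $\sum_jn_j\le mT$, the team earns at most $\gamma^2h\sqrt{2mT/n}$. If $T\le n/(32m\gamma^2)$, this is at most $\gamma h/4$. The loss is then at least $\gamma h/4\ge\gamma m/12>\varepsilon m$. ∎

### Theorem 3(b) (the quadratic cost of rank)

We first need a correlation bound that involves only the operator norm of the couplings.

**Lemma 2 (decay with distance).** Let $Q$ be symmetric with zero diagonal and $\|Q\|\le\beta/3$, where $0<\beta\le1/2$. Let $x$ be a sign vector with law proportional to $\exp(x^\top Qx/2)$. If $u\ne w$ are at distance at least $r$ in the graph of nonzero entries of $Q$, then $|\mathbb Ex_ux_w|\le2\beta^r$.

*Proof.* Put $A=Q+(2\beta/3)\mathrm{Id}$, so that $0\prec A\preceq\beta\,\mathrm{Id}$. Given $x$, draw $y\sim\mathcal N(Ax,A)$. The joint density is proportional to $\exp(-y^\top A^{-1}y/2+x^\top y)$. Given $y$, the signs are thus independent with means $\tanh y_k$. The law of $y$ is even, so
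$$\mathbb Ex_ux_w=\mathrm{Cov}(\tanh y_u,\tanh y_w).$$

Since $A^{-1}\succeq2\,\mathrm{Id}$, the law of $y$ is strongly log-concave. It is the reversible law of the diffusion
$$dy=(-y+A\tanh y)\,dt+\sqrt{2A}\,dW .$$
Write $\mathsf P_t$ for its semigroup. For smooth bounded functions $\phi,\psi$ with bounded gradients, integration by parts gives
$$\mathrm{Cov}(\phi,\psi)=\int_0^\infty\mathbb E\big[\nabla\phi^\top A\,\nabla\mathsf P_t\psi\big]\,dt .$$

The Jacobian $\Phi_t=\partial y(t)/\partial y(0)$ solves $\dot\Phi_t=(-\mathrm{Id}+A\Lambda_t)\Phi_t$, where $\Lambda_t$ is diagonal with entries in $[0,1]$. Since $|\tanh'|\le1$,
$$|\mathbb Ex_ux_w|\le\int_0^\infty\mathbb E|(\Phi_tA)_{wu}|\,dt .$$
Expand
$$\Phi_tA=e^{-t}\sum_{k\ge0}\int_{t>t_1>\dots>t_k>0}A\Lambda_{t_1}\cdots A\Lambda_{t_k}A\;dt_1\cdots dt_k .$$
The $(w,u)$ entry of the integrand vanishes if $k+1<r$, and is otherwise at most $\beta^{k+1}$ in absolute value. Finally, $\int_0^\infty e^{-t}t^k/k!\,dt=1$, so the total is at most $\beta^r/(1-\beta)\le2\beta^r$. ∎

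**The instance.** Put $\gamma=3\varepsilon$ and $s=\gamma/d$. Draw independent uniform vectors $z_1,\dots,z_n\in\{\pm1\}^d$. Give each robot $a$ an independent uniform *favorite* $f(a)\in[n]$, and set
$$R_{aj}=s\langle z_{f(a)},z_j\rangle .$$
This matrix has rank at most $d$ and entries in $[-\gamma,\gamma]$. Let $\lambda=C\log n$ with $C$ large, and suppose that
$$1\le T\le\frac{d^{2-2/r}}{(120\,\gamma\lambda)^2}.\tag{6}$$
We will show that each robot completes its favorite within $T$ rounds with probability at most $0.04$.

This suffices. Since $d\ge C\log n$, with probability at least $0.99$ all entries outside the favorites are at most $\gamma/100$ in absolute value. The expected number of distinct favorites is at least $(1-1/e)m$. The expected loss in round $T$ is therefore at least
$$\gamma m\,(0.63-0.04-0.02-0.03)>\varepsilon m .$$
Here $0.02$ accounts for the small entries and $0.03$ for the exceptional event.

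**The graph of readings.** Fix a robot $a$ and condition on the favorites of the other robots. With probability at least $0.99$, no task is the favorite of more than $\lambda-1$ of them. Assume this.

Add a new vertex $*$ to $[n]$, and let $z_*$ be the vector of robot $a$. A reading of $(a,j)$ is an edge $\{*,j\}$. A reading of $(b,j)$ with $b\ne a$ is an edge $\{f(b),j\}$. A reading on $\{u,w\}$ has mean $s\langle z_u,z_w\rangle$. Loops have constant mean and are discarded.

By unit capacity, the multigraph formed in $T$ rounds has maximum degree at most $\lambda T$. Let $H_j$ be the event that $j$ is at distance less than $r$ from $*$ in this graph. If $a$ completes $j$, then $H_j$ occurs.

For $0\le h\le d$, let $P_j^h$ be the law of the vectors and the history when the first $h$ coordinates of $z_*$ equal those of $z_j$, and its other coordinates are independent and uniform. Then $P_j^d$ is the true law given $f(a)=j$. The law $P^0=P_j^0$ does not depend on $j$. Counting the vertices in a ball and using (6),
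$$\frac1n\sum_jP^0(H_j)\le\frac{(\lambda T)^r}n\le\frac{(d/\varepsilon)^{2r}}{100\,n}\le0.01.\tag{7}$$

**Changing one trait.** Fix $j$ and $h\ge1$, and work under $P_j^{h-1}$. Let $x_u$ be coordinate $h$ of $z_u$. The vector $x$ is uniform on $\{\pm1\}^{n+1}$ and independent of all other coordinates. The law $P_j^h$ has density $1+x_*x_j$ with respect to $P_j^{h-1}$. Hence
$$|P_j^h(H_j)-P_j^{h-1}(H_j)|=\big|\mathbb E[x_*x_j\mathbf 1_{H_j^c}]\big|.\tag{8}$$

Condition on the history, including the controller's randomness, and on all other coordinates. From each reading on $\{u,w\}$, subtract the known contribution of those coordinates. What remains is $sx_ux_w+\xi$. Let $Q_{uw}$ be $s$ times the sum of these remainders.

The controller's choices contribute no factor depending on $x$ to the likelihood. The conditional law of $x$ is therefore proportional to $\exp(x^\top Qx/2)$, and $Q$ is supported on the graph of readings.

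To bound $\|Q\|$, enumerate the readings in time order. For reading $k$ on $\{u,w\}$, put $M_k=\mathbf e_u\mathbf e_w^\top+\mathbf e_w\mathbf e_u^\top$. Then
$$Q=s^2\sum_kx_ux_wM_k+s\sum_k\xi_kM_k,\qquad\sum_kM_k^2\preceq\lambda T\cdot\mathrm{Id}.$$
The first term has norm at most $s^2\lambda T$, by the degree bound.

Each $M_k$ is determined before $\xi_k$ is drawn. By [14], $\operatorname{tr}\exp(\theta\sum\xi_kM_k-\frac{\theta^2}2\sum M_k^2)$ is a supermartingale for every real $\theta$. Consequently
$$\Pr\Big(\Big\|\sum_k\xi_kM_k\Big\|\ge\lambda\sqrt T\Big)\le2(n+1)e^{-\lambda/2}\le\frac1{100d}.$$

Put $\beta=\frac12(100d)^{-1/r}$. Since $r\ge2$, (6) gives $s\lambda\sqrt T\le d^{-1/r}/120\le\beta/6$. Outside the exceptional event above,
$$\|Q\|\le s^2\lambda T+s\lambda\sqrt T\le2s\lambda\sqrt T\le\beta/3 .$$
On $H_j^c$, Lemma 2 then bounds the conditional mean of $x_*x_j$ by $2\beta^r\le1/(100d)$ in absolute value. So (8) is at most $2/(100d)$.

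Summing over $h$ gives $P_j^d(H_j)\le P^0(H_j)+0.02$. Average over $j$, apply (7), and add $0.01$ for the conditioning on the other favorites. The total is $0.04$, as claimed. ∎

*Remark:* the Gaussian decomposition in Lemma 2 is the one used by Bauerschmidt and Bodineau [15], and the covariance formula is of Helffer–Sjöstrand type [16]. Information-percolation bounds [17] treat a fixed measurement graph. The operator-norm bound above holds for adaptively chosen graphs because each round is a matching.

### Theorem 4 (visibility)

Put $k=\lceil\sqrt{mT\bar v\log n}\rceil$. If $k>m/4$, the claimed bound is at least $m$ for large $C$, and any permutation-type instance works. Assume $k\le m/4$.

Draw a uniform set $D$ of $3k$ tasks. Independently for each robot, give reward $1$ to $k-1$ uniform tasks in $D$ and to one uniform *private* task outside $D$. All other rewards are $0$. The private tasks alone give
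$$\mathbb E\,\mathrm{OPT}\ge\tfrac m4(1-e^{-4})\ge m/5 .$$
Let $p_i$ be the probability that robot $i$ selects its private task in round $T$. The expected team reward is at most $3k+\sum_ip_i$.

We use Razborov's theorem [18]. If Alice and Bob hold $k$-subsets $X,Y$ of $[4k]$, distinguishing $|X\cap Y|=0$ from $|X\cap Y|=1$ with error $1/3$ requires $\Omega(k)$ bits of randomized communication.

Given such an instance, apply a public random permutation of $[n]$. Alice takes the image of $X$ as the support of row $i$. Bob takes the image of $[4k]\setminus Y$ as $D$ and samples the other rows. The mask is drawn publicly. If the sets intersect, the resulting matrix has exactly the distribution above.

Alice simulates robot $i$, and Bob simulates everything else. In each round Alice sends her action and its reward bit, and Bob sends what she observes. The expected cost of $T$ rounds is at most $CT\bar v\log n$ bits.

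Bob declares an intersection if Alice's last action has reward bit $1$ and lies outside $D$. This never happens for disjoint sets, and it happens with probability $p_i$ otherwise. If $p_i>0$, repeat $O(1/p_i)$ times and truncate by Markov's inequality. This gives a protocol of cost $CT\bar v\log n/p_i$. Hence $p_i\le CT\bar v\log n/k$, and the team reward is at most $C\sqrt{mT\bar v\log n}$. ∎

*Remark:* the hidden-task distribution and the reduction follow [3] and Huang et al. [19]. We apply them to the information that one robot can sense.
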